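# Locating changes in the effects of unobserved features in heterogeneous transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many target observations are needed to tell which of $q$ features changed their regression coefficients between a source and a target domain, when these features are recorded only in the source. We work in the nonparametric feature-map model of Chang, Russo and Paul. For a fixed number $k$ of changes of constant size, the answer is
$$n=\exp\Big\{(1+o(1))\sqrt{2k\log q\,\log\log q}\Big\}.$$
Below this threshold every procedure fails, for every admissible feature map and all bounded perturbation laws, even with unlimited source data. Above it, if the perturbation laws are generic, matching residual moments locates the changes and typically gives squared error $n^{-1+o(1)}$. Imputation needs $n$ of order $q$, even with the true feature map. Recovering every set of $k$ changes, rather than a typical one, multiplies the exponent by exactly $\sqrt2$. We also find the minimax squared error for changes of arbitrarily small size. It is $\exp\{-(1+o(1))\log^2n/(8k\log q)\}$ when $\sqrt{\log q\log\log q}\ll\log n\ll\log q$.

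## 1 Introduction

Transfer learning uses a large source sample to fit a model in a target population where data are scarce. For linear regression, the usual premise is that few coefficients differ between the domains (Bastani, 2021; Li, Cai and Li, 2022). When all features are recorded in both domains, a target sample logarithmic in the dimension reveals which ones differ.

Chang, Russo and Paul (2024), hereafter CRP, study heterogeneous transfer learning (HTL), in which a block $z$ of $q$ features is never observed in the target. They write $z=h(x)+\xi$, where $x$ holds the shared features. They learn the feature map $h$ in the source, impute $z$, and fit a sparse correction to all coefficients. Their model thus allows the effect of a feature to change in a domain where nobody measures it. This raises a question: *can one tell which unobserved features changed, and from how many target observations?*

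Imputation looks for the answer in the conditional mean of the response, and very little of it is there. The assumptions that CRP place on a nonparametric map imply $\sum_j\mathbb Eh_j(x)^2=O(1)$. A change in a typical hidden coefficient therefore moves the conditional mean by $O(q^{-1/2})$. However, it also alters the shape of the residual distribution, and the source data show what each possible change would look like.

We determine how much this second kind of information is worth, including the leading constant in the exponent. The required sample size is smaller than every power of $q$ and larger than every power of $\log q$. The upper bound is attained by an estimator that never fits $h$ and is not told the law of $\xi$ or the noise level. The lower bound holds for estimators that are told all three. It also shows that the coefficient error bound stated by CRP for nonparametric maps cannot hold (Remark 3).

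A heuristic explains the threshold. The $r$th residual moment is measured with error about $\sqrt{r!/n}$. Hence about $\log n/\log\log n$ moments are informative, and together they distinguish about $\exp\{\log^2n/(4\log\log n)\}$ laws. Equating this number with $q^k$ gives the threshold.

Recent work on mismatched features includes imputation for block-missing designs (Zheng, Huang and Zhao, 2026) and transfer of black-box predictors (Kwon and Ham, 2026). Zhao and Wang (2026) estimate the coefficients of completely missing covariates in fixed dimension. They assume that the law of $z$ given $(x,Y)$ is the same in both domains, which a change of coefficients generally violates.

The closest problem is *unlinked regression*, where coefficients are inferred from the separate laws of the response and the covariates. Azadkia and Balabdaoui (2024) and Balabdaoui, Slawski and Steffani (2025) study its estimation and identifiability in fixed dimension. Chen, De and Servedio (2019) use cumulants of the response to test sparsity under i.i.d. covariates, where these cumulants cannot reveal the support. In shuffled regression, where responses and covariates come from the same units, Abid, Poon and Zou (2017) proposed moment matching. Gong, Wu and Xu (2026) use moments there to obtain an all-or-nothing transition in slowly growing dimension. We know of no earlier sharp sample complexity for sparse unlinked regression in high dimensions. Our results give one on setting $h=0$.

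Several of our tools are classical. Identification through non-Gaussianity goes back at least to Reiersøl (1950), and simulated moments to McFadden (1989). Ghosal and van der Vaart (2001) covered Gaussian mixtures by matching moments. The Hermite bound in Lemma B.4 is that of Cai and Low (2011) and Wu and Yang (2020).

## 2 Moment-matching transfer learning method

We observe $n_s$ copies of $(x,z,Y_s)$ and, independently, $n$ copies of $(x,Y_t)$, where
$$Y_s=x'\omega_1+z'\omega_2+\epsilon_s,\qquad Y_t=x'\beta_1+z'\beta_2+\epsilon_t,\qquad z=h(x)+\xi .$$
Here $x\in\mathbb R^{p_1}$, $z\in\mathbb R^q$ and $p=p_1+q$. The variables $x$, $\xi$ and the error are independent, and $(x,z)$ has the same law in both domains. The contrasts are $\delta_l=\beta_l-\omega_l$. Let $B\ge3$ be a constant.

**Assumption 2.1 (design).**

- The vector $x$ is uniform on $[-\sqrt3,\sqrt3]^{p_1}$.
- The perturbations $\xi_j\sim\mu_j$ are independent, centered and supported in $[-1,1]$, with variances at least $1/B$.
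- The error $\epsilon_s$ is centered and $B$-sub-Gaussian, and $\epsilon_t\sim N(0,\sigma^2)$ with $1/B\le\sigma\le B$.
- We have $\|\omega_2\|\le B$, $\|\delta_1\|\le B$ and $\|\delta_1\|_0\le(\log q)^B$.

Neither $\omega$ nor $\beta$ has to be sparse. The hidden contrast $\delta_2$ lies in
$$\mathcal D_\Delta=\{d\in\mathbb R^q:\ \|d\|_0\le k,\ \|d\|_\infty\le1,\ |d_j|\ge\Delta\text{ whenever }d_j\ne0\},$$
or in the class $\mathcal D_0$, which has no minimum size.

### 2.1 Feature maps and perturbations

**Assumption 2.2 (feature map).** We have $\mathbb Eh(x)=0$ and $\sup_x\|h(x)\|\le B$. Each $h_j$ depends on at most $B$ coordinates of $x$.

**Remark 1. Relation to the CRP class:** CRP expand $h=\sum_m\psi_m\theta_m$ in a bounded basis on a fixed number of active coordinates. Their Assumption B.1, together with the bounded spectral norm required in their theorems, gives $\sum_mw_m^2\|\theta_m\|^2=O(1)$ for weights with $\sum_mw_m^{-2}<\infty$. By Cauchy–Schwarz, every such map satisfies Assumption 2.2.

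Features with identical perturbation laws cannot be told apart through the residuals, so a positive result needs the laws to differ. As with random designs in compressed sensing, we express this by drawing them at random. Write $\mu=(\mu_1,\dots,\mu_q)$ and $m_{jr}=\int t^r\,d\mu_j(t)$.

**Assumption 2.3 (generic laws).** The laws $\mu_1,\dots,\mu_q$ are drawn independently, before the data. There is a constant $K$ such that, for all $j$ and $T\ge3$, the vector $(m_{j3},\dots,m_{jT})$ has a conditional density given $m_{j2}$ that is bounded by $e^{KT^2}$.

**Remark 2. All admissible laws are close to generic ones:** Let $\mathsf P_r$ be the Legendre polynomials and let $U_{jr}$ be i.i.d. uniform on $[-1,1]$. Give $\mu_j$ the density
$$\tfrac12\Big\{1+\sum_{r\ge3}r^{-2}U_{jr}\mathsf P_r(t)\Big\},\qquad |t|\le1 .$$
It has mean $0$ and variance $1/3$. The moment $m_{jr}$ is affine in $U_{j3},\dots,U_{jr}$, and the coefficient of $U_{jr}$ is $r^{-2}2^r(r!)^2/(2r+1)!\ge7^{-r}/2$. So Assumption 2.3 holds with $K=2$. With a larger $K$, it also holds for $(1-a)\mu_j^0+a\mu_j$, for any fixed $a\in(0,1]$ and any laws $\mu_j^0$ obeying Assumption 2.1. Our upper bounds therefore cover arbitrary laws after a small random contamination, as in smoothed analysis (Spielman and Teng, 2004).

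### 2.2 Two-stage estimation of $\beta$

Put $\Gamma=\mathbb E[xz']$, $u=z-\Gamma'x$ and $\theta=\beta_1+\Gamma\beta_2$. Then
$$Y_t=x'\theta+u'\beta_2+\epsilon_t,\qquad \mathbb E[xu']=0 .$$
We first remove $x'\theta$ and then match the law of what remains. Split each sample into halves and set $R=\lfloor\sqrt{\log q}\rfloor$.

**Step I. Residuals.** On the first source half, let $\hat\omega$ be the least squares estimate and $\hat\Gamma$ the average of $xz'$. Put $\hat\theta_s=\hat\omega_1+\hat\Gamma\hat\omega_2$. On the first target half, average $x(Y_t-x'\hat\theta_s)$ and set to zero all entries of magnitude below $(\log q)/\sqrt n$. Add the result to $\hat\theta_s$ to obtain $\hat\theta$.

**Step II. Moment matching.** Let $\hat m_r$ be the average of $(Y_t-x'\hat\theta)^r$ on the second target half. Define the grid
$$\mathcal G=(\mathcal D_\Delta\cap n^{-1}\mathbb Z^q)\times([0,B]\cap n^{-1}\mathbb Z).$$
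For $(d,\tau)\in\mathcal G$, let $\hat M_r(d,\tau)$ be the average of $\{(z-\hat\Gamma'x)'(\hat\omega_2+d)+\tau G\}^r$ on the second source half. Here an independent $G\sim N(0,1)$ is simulated for each row. Take
$$(\hat d,\hat\tau)\in\arg\min_{(d,\tau)\in\mathcal G}\ \max_{r\le R}\ r^{-r/2}\,|\hat m_r-\hat M_r(d,\tau)|,$$
and return $\hat\beta_2=\hat\omega_2+\hat d$ and $\hat\beta_1=\hat\theta-\hat\Gamma\hat\beta_2$.

### 2.3 Baseline imputation

Call an estimator an *imputation procedure* if it depends only on the target sample and on the true values of $(\omega,h,\sigma,\delta_1)$. This class contains the CRP estimator with its source estimates replaced by the truth, under any tuning.

## 3 Theoretical properties

Unless stated otherwise, $q\to\infty$ with $k$, $B$, $K$ and an arbitrary $\gamma\in(0,1)$ fixed, and
$$p_1\le q^B,\qquad n=q^{o(1)},\qquad n_s\ge pn,\qquad q^{-o(1)}\le\Delta\le1 .$$
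In particular, a source sample of size $p^{1+o(1)}$ is enough. Assumptions 2.1 and 2.2 hold throughout, and $h,\omega,\delta_1,\sigma$ are nonrandom. We write $\mathbb P_\mu$ for probability over the data given the laws, and $\mathbb P$ when the laws are also averaged over. The threshold is described by
$$L=\sqrt{2k\log q\cdot\log(\Delta^{-4}\log q)} .$$

### 3.1 Estimation under generic perturbations

**Theorem 3.1 (recovery above the threshold).** *Suppose that Assumption 2.3 holds and $\log n\ge(1+\gamma)L$. Then, uniformly over nonrandom $\delta_2\in\mathcal D_\Delta$,*
$$\mathbb P(\operatorname{supp}\hat d=\operatorname{supp}\delta_2)\to1 .$$
*If also $|\omega_{2j}|\le\Delta/4$ on the support of $\delta_2$, then $\mathbb P(\|\hat\beta-\beta\|^2\le n^{-1+\gamma})\to1$.*

The last condition excludes at most $16B^2/\Delta^2$ of the $q$ features.

For the lower bounds, let $S$ be a uniformly random $k$-subset of $\{1,\dots,q\}$ and let $\delta_2=\Delta\mathbf 1_S$.

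**Proposition 3.1 (cost of imputation).** *Let the laws $\mu_j$ be drawn i.i.d. For every $n$, every imputation procedure satisfies*
$$\mathbb P(\hat S=S)\le\binom qk^{-1}+C\sqrt{n/q},$$
*where $C$ depends only on $k$ and $B$. If all $\mu_j$ equal one fixed law, the bound holds for every procedure.*

Thus, in the example of Remark 2, imputation needs order $q$ target observations and moment matching needs $q^{o(1)}$.

### 3.2 Minimax optimality

The next theorem needs no genericity. It shows that no choice of admissible laws or feature map improves the constant in Theorem 3.1.

**Theorem 3.2 (failure below the threshold).** *Suppose that $\log n\le(1-\gamma)L$. For all laws $\mu$, all $n_s$, and all estimators $\hat S$ and $\check\beta_2$, including those that know $(\omega,\delta_1,h,\sigma,\mu)$,*
$$\mathbb P_\mu(\hat S=S)\to0,\qquad \mathbb P_\mu\big(\|\check\beta_2-\beta_2\|_\infty\ge\Delta/2\big)\to1 .$$

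For generic laws and typical changes, the best squared error therefore falls from at least $\Delta^2/4$ to $n^{-1+o(1)}$ as $\log n$ crosses $L$.

**Remark 3. Comparison with the CRP bound:** Take $k=\Delta=1$, $\delta_1=0$ and $n=\lceil\log^2q\rceil$. Corollary 3.3 of CRP then asserts
$$\|\hat\beta-\beta\|^2\lesssim p/n_s+\sqrt{\log p/n}\to0$$
for their estimator. By Theorem 3.2 the squared error is at least $1/4$ with probability tending to one, so the assertion cannot hold as stated. Its proof applies a restricted strong convexity lemma that needs a covariance with smallest eigenvalue bounded away from zero. But the covariance of $h(x)$ has bounded trace, so its smallest eigenvalue is $O(1/q)$. Our lower bounds concern coefficients only. They do not make prediction from $x$ hard.

**Remark 4. Dependence and many changes:** If $\omega_2=0$, Theorem 3.2 holds under arbitrary dependence among the $\xi_j$. Also, if $k=\lceil\log q/\log\log q\rceil$ and $\Delta=1/k$, so that $\|\delta_2\|_1=1$, its conclusions hold for all $n=o(q/\log q)$.

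For a typical draw of the laws, Theorem 3.1 recovers most supports. Recovering all of them has a higher threshold, which is also sharp.

**Theorem 3.3 (worst-case threshold).** *Let the laws be drawn i.i.d. and satisfy Assumption 2.3. Each statement below holds with probability tending to one over $\mu$.*

1. *If $\log n\ge(1+\gamma)\sqrt2L$, then $\inf_{\delta_2\in\mathcal D_\Delta}\mathbb P_\mu(\operatorname{supp}\hat d=\operatorname{supp}\delta_2)\ge1-o(1)$.*
2. *If $\log n\le(1-\gamma)\sqrt2L$, there are disjoint $k$-sets $S,\tilde S$ such that the laws of the data under $\delta_2=\Delta\mathbf 1_S$ and $\delta_2=\Delta\mathbf 1_{\tilde S}$ have total variation distance $o(1)$.*

Finally, we drop the minimum size of the changes.

**Theorem 3.4 (minimax rate).** *Let the laws be as in Theorem 3.3, and suppose that $\log n/\sqrt{\log q\log\log q}\to\infty$. Put*
$$\zeta=\frac{\log^2n}{8k\log q},$$
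*and compute $\hat\beta$ with $\mathcal D_0$ in place of $\mathcal D_\Delta$. With probability tending to one over $\mu$,*
$$\sup_{\delta_2\in\mathcal D_0}\mathbb P_\mu\big(\|\hat\beta-\beta\|^2>e^{-(1-\gamma)\zeta}\big)=o(1),$$
$$\inf_{\check\beta}\sup_{\delta_2\in\mathcal D_0}\mathbb P_\mu\big(\|\check\beta-\beta\|^2\ge e^{-(1+\gamma)\zeta}\big)\ge\tfrac12-o(1).$$

## 4 Discussion

The perturbation $\xi$, which imputation treats as noise, is what makes changes in hidden coefficients recoverable from $q^{o(1)}$ target observations. Using it has a price: the whole law of the features must carry over between domains, and the shape of the target noise must be known.

The constants rely on bounded perturbations and Gaussian target noise. The $o(1)$ terms decay slowly, and we make no numerical claim at practical dimensions. Step II searches $q^{k+o(1)}$ candidates, and we do not know whether a much faster method attains the threshold. Sharp results for growing $k$, for $n$ a fixed power of $q$, and for unbounded perturbations remain open.

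# Appendix

## A Notation and definitions

Constants $c,C>0$ depend only on $k,B,K,\gamma$. Put
$$\lambda=\log\frac{(\log q)^{1/4}}{\Delta},\qquad \Phi(\ell,\nu)=\frac{\ell^2}{2\nu}.$$
Then $\Phi(L/2,\lambda)=k\log q$. Moreover $\lambda\to\infty$, $\lambda+\sqrt{\log q}=o(L)$, $L=o(\log q)$ and $|\mathcal G|\le q^{k+o(1)}$.

Comparison with an integral gives, for all $\ell,\nu>0$, the bound $\sum_{r\ge1}(\ell-r\nu)_+\le\Phi(\ell,\nu)$ and
$$\sum_{r\ge3}(\ell-r\nu)_+=\Phi(\ell,\nu)+O(\ell),\qquad \sum_{r\ge3\text{ odd}}(\ell-r\nu)_+=\tfrac12\Phi(\ell,\nu)+O(\ell).\tag{1}$$

For real $s,t$ and $a>0$ we use
$$|s^r-t^r|\ge\tfrac12|s-t|\max(|s|,|t|)^{r-1}\ge(|s-t|/2)^r\qquad(r\text{ odd}),\tag{2}$$
$$|s^r-t^r|\ge(a/2)^r\qquad\text{if }|s-t|\ge a\text{ and }|t|\le a/4.\tag{3}$$
For (2), scale to $s=1\ge|t|$ and consider the two signs of $t$. For (3), use $|s|^r-|t|^r\ge(|s|-|t|)^r$.

If $V,\tilde V$ are $C$-sub-Gaussian, the mean value theorem and Cauchy–Schwarz give
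$$|\mathbb EV^r-\mathbb E\tilde V^r|\le C^rr^{r/2}\|V-\tilde V\|_{L^2}.\tag{4}$$

Write $u=g(x)+\xi$ with $g(x)=h(x)-\Gamma'x$. Since $g_j$ is a projection residual, $\mathbb Eg_j^2\le\mathbb Eh_j^2$. For a grid point $w=(d,\tau)$, put $b=\omega_2+d$ and $W_w=u'b+\tau G$. A second grid point is written $\tilde w=(\tilde d,\tilde\tau)$, with $\tilde b=\omega_2+\tilde d$. Define
$$D(w,\tilde w)=\max_{r\le R}r^{-r/2}\,|\mathbb E_\mu W_w^r-\mathbb E_\mu W_{\tilde w}^r|.$$
Let $\bar w=(\bar d,\bar\tau)\in\mathcal G$ be obtained by rounding $\delta_2$ away from zero and $\sigma$ downward. Then $\bar d$ and $\delta_2$ have the same support.

A sequence $(X_r)_{r\ge3}$ of functions of $\mu$ is *triangular in $\mu_j$ with slopes $a_r$* if the $a_r$ are nonrandom and $X_r-a_rm_{jr}$ depends on $\mu_j$ only through $m_{j2},\dots,m_{j,r-1}$. By independence and the binomial theorem, $\mathbb E_\mu W_w^r-\mathbb E_\mu W_{\tilde w}^r$ is triangular in each $\mu_j$, with slopes $b_j^r-\tilde b_j^r$.

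## B Preliminary results

### B.1 Accuracy of the matched moments

**Lemma B.1.** *Suppose that $\log n/\sqrt{\log q}\to\infty$. There is a nonrandom $\eta=n^{-1/2+o(1)}$ such that $\hat w=(\hat d,\hat\tau)$ satisfies*
$$D(\hat w,\bar w)\le\eta,\qquad \|\hat\beta-\beta\|\le C\|\hat d-\bar d\|_\infty+\eta$$
*with $\mathbb P_\mu$-probability $1-o(1)$, uniformly in $\mu$ and $\delta_2$. This holds for either class $\mathcal D_\Delta$ or $\mathcal D_0$.*

*Proof.* Every random bound below holds with probability $1-o(1)$.

*Source estimates.* We have $\|\Gamma\|\le B$, and $x,z,u$ are $C$-sub-Gaussian vectors. Also,
$$\operatorname{Var}(v_1'x+v_2'z)\ge(\|v_1\|-B\|v_2\|)_+^2+\|v_2\|^2/B\ge c(\|v_1\|^2+\|v_2\|^2).$$
For such a vector in $\mathbb R^p$, the sample covariance of $N\ge p$ copies has expected operator-norm error at most $C\sqrt{p/N}$ (Vershynin, 2018, Theorem 4.7.1). Combine this with the variance formula for least squares, $n_s\ge pn$ and Markov's inequality. With $\theta_s=\omega_1+\Gamma\omega_2$, we obtain
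$$\|\hat\omega-\omega\|+\|\hat\Gamma-\Gamma\|+\|\hat\theta_s-\theta_s\|\le C\sqrt{\log q/n}.$$

*Step I.* Each column of $\Gamma$ has at most $B$ nonzero entries. Hence $\theta-\theta_s=\delta_1+\Gamma\delta_2$ has bounded norm and at most $(\log q)^B+Bk$ nonzero entries. The average in Step I has conditional mean $\theta-\hat\theta_s$. By Bernstein's inequality, it is within $C\sqrt{\log q/n}$ of $\theta-\theta_s$ in every coordinate.

Thresholding therefore removes all null coordinates and leaves an error of at most $2(\log q)/\sqrt n$ in the others. So $\|\hat\theta-\theta\|\le n^{-1/2+o(1)}$, and the second claim follows from the definition of $\hat\beta$.

*Target moments.* Condition on the first halves. The variable $Y_t-x'\hat\theta$ is within $n^{-1/2+o(1)}$ of a copy of $W_{\bar w}$ in $L^2$. Also $\operatorname{Var}(\hat m_r)\le(Cr)^r/n$ and $C^R=n^{o(1)}$. Use (4), Chebyshev's inequality at $\log q$ standard deviations, and a union bound over $r\le R$. This gives
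$$\max_{r\le R}r^{-r/2}|\hat m_r-\mathbb E_\mu W_{\bar w}^r|\le n^{-1/2+o(1)}.$$

*Source moments.* By (4), the conditional mean of $\hat M_r(w)$ is within $r^{r/2}n^{-1/2+o(1)}$ of $\mathbb E_\mu W_w^r$, for all $w$ and $r\le R$. Let $s=\log^2q$. By symmetrization and Khintchine's inequality, the $L^s$ norm of its deviation from that mean is at most
$$C\sqrt{s/n_s}\,(Crs)^{r/2}\le r^{r/2}q^{o(1)}(qn)^{-1/2}.$$
The deviation exceeds $e$ times this bound with probability at most $e^{-s}$, and $R|\mathcal G|e^{-s}\to0$. Hence
$$\max_{w\in\mathcal G}\max_{r\le R}r^{-r/2}|\hat M_r(w)-\mathbb E_\mu W_w^r|\le n^{-1/2+o(1)}.$$

The criterion in Step II is no larger at $\hat w$ than at $\bar w$. The triangle inequality now gives the first claim. ∎

We say that $w$ and $\tilde w$ *collide* if $D(w,\tilde w)\le\eta$. This event depends only on $\mu$.

### B.2 Anti-concentration

**Lemma B.2.** *Under Assumption 2.3, let $(X_r)$ be triangular in $\mu_j$ with slopes $a_r$. The following bounds hold conditionally on all laws other than $\mu_j$.*

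1. *For $I\subseteq\{3,\dots,T\}$ and $t_r>0$,*
$$\mathbb P(|X_r|\le t_r\text{ for all }r\in I)\le e^{(K+1)T^2}\prod_{r\in I}\frac{t_r}{|a_r|}.$$
2. *If $\ell\asymp L$ and $|a_r|\ge(c\Delta)^r$ for all $r$, then*
$$\mathbb P(|X_r|\le e^{-\ell}r^{r/2}\text{ for }3\le r\le R)\le q^{o(1)}e^{-\Phi(\ell,\lambda)}.$$
*If the slope bound holds only for odd $r$, the same is true with $\Phi/2$ in place of $\Phi$.*

*Proof.* Condition also on $m_{j2}$, and integrate over $m_{jT},\dots,m_{j3}$ in that order. Given the lower moments, $m_{jr}$ is confined to an interval of length $2t_r/|a_r|$ if $r\in I$, and to $[-1,1]$ otherwise. The event thus has volume at most $2^T\prod_{r\in I}t_r/|a_r|$. Multiplying by the density bound proves part 1.

For part 2, take $T=\lfloor\ell/\lambda\rfloor$. Then $T^2=O(\log q/\lambda)=o(\log q)$, so $T\le R$. For $r\le R$ we have $r^{r/2}\Delta^{-r}\le e^{r\lambda}$. Part 1 bounds the probability by
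$$e^{O(T^2)}\exp\Big\{-\sum_{r\in I}(\ell-r\lambda)\Big\}.$$
Take $I$ to be all orders, or all odd orders, in $\{3,\dots,T\}$, and apply (1). ∎

### B.3 Reduction to a Gaussian mixture

The next two lemmas are nonasymptotic and allow any $k$ and $n$. Let $P_S$ be the law of the target sample under $\delta_2=\Delta\mathbf 1_S$. The source law does not depend on $S$. Put
$$V_S=\frac\Delta\sigma\sum_{j\in S}\xi_j,\qquad v=\frac{k\Delta}\sigma .$$
Then $V_S$ is centered and $|V_S|\le v$.

**Lemma B.3.** *There is a Markov kernel, not depending on $S$, that maps $n$ copies of $V_S+G$ to a sample whose law $Q_S$ satisfies*
$$\operatorname{TV}(P_S,Q_S)^2\le\frac n{4\sigma^2}\sum_{j\in S}\big(k\Delta^2\,\mathbb Eh_j^2+2\omega_{2j}^2\big).$$

*Proof.* Let $\tilde\xi$ equal $\xi$ off $S$ and an independent copy on $S$. Then $\tilde\xi$ has the law of $\xi$ and is independent of $V_S$. Let $Q_S$ be the law of $n$ copies of $(x,\tilde Y)$, where
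$$\tilde Y=x'\beta_1+\{h(x)+\tilde\xi\}'\omega_2+\sigma V_S+\epsilon_t .$$
This has the required form. Moreover,
$$Y_t-\tilde Y=\Delta\sum_{j\in S}h_j(x)+\sum_{j\in S}\omega_{2j}(\xi_j-\tilde\xi_j).$$
Given $(x,\xi,\tilde\xi)$, both responses are Gaussian with variance $\sigma^2$. By data processing, $\operatorname{KL}(P_S\|Q_S)\le n\,\mathbb E(Y_t-\tilde Y)^2/(2\sigma^2)$. Cauchy–Schwarz and Pinsker's inequality finish the proof. ∎

**Lemma B.4.** *Let $\ell,\rho>0$ satisfy $\lambda_0:=\log\{\sqrt\rho/(2v)\}>0$. The centered laws on $[-v,v]$ can be partitioned into $N$ cells, where*
$$\log N\le\Phi(\ell+\rho/2+\log4,\ \lambda_0),$$
*so that any $V,\tilde V$ with laws in the same cell satisfy:*

1. *$|\mathbb EV^r-\mathbb E\tilde V^r|\le e^{-\ell}2^{-r}\sqrt{r!}$ for all $r\ge1$;*
2. *samples of size $n$ from $V+G$ and $\tilde V+G$ have total variation distance at most $\sqrt n\,e^{v^2/4-\ell}$.*

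*Proof.* Cut $[-v^r,v^r]$ into $\lceil y_r\rceil$ equal intervals, where $y_r=2e^\ell(2v)^r/\sqrt{r!}$. Classify a law by the intervals that contain its moments. This gives property 1. We have $\lceil y\rceil\le\max(1,2y)$ and $r!\ge\rho^re^{-\rho}$, so
$$\log N\le\sum_{r\ge1}(\ell+\rho/2+\log4-r\lambda_0)_+,$$
which gives the count.

Let $\phi$ be the standard normal density and $\mathrm{He}_r$ the Hermite polynomials, for which $\int \mathrm{He}_r\mathrm{He}_s\,\phi=r!\,\mathbf 1_{r=s}$. The density of $V+G$ is
$$\phi(y)\,\mathbb Ee^{yV-V^2/2}=\phi(y)\sum_{r\ge0}\frac{\mathbb EV^r}{r!}\mathrm{He}_r(y).$$
By Jensen's inequality it is at least $\phi(y)e^{-v^2/2}$. The $\chi^2$ divergence between the two mixtures is therefore at most
$$e^{v^2/2}\sum_{r\ge1}\frac{(\mathbb EV^r-\mathbb E\tilde V^r)^2}{r!}\le e^{v^2/2-2\ell}.$$
Property 2 follows from $\operatorname{KL}\le\chi^2$ and Pinsker's inequality. ∎

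For fixed $k$ and $\ell\asymp L$, take $\rho=\sqrt{\log q}$. Then $\lambda_0=\lambda+O(1)$ and
$$N\le q^{o(1)}e^{\Phi(\ell,\lambda)}.\tag{5}$$
This exponent matches the one in Lemma B.2(2).

## C Proofs of main results

### C.1 Lower bounds

**Proof of Theorem 3.2 and Remark 4.** Assign each $S$ to the cell of $V_S$. In each occupied cell, replace all the laws $Q_S$ by that of one representative. The success probabilities of the sets in a cell then sum to at most one.

Average Lemma B.3 over $S$, using Jensen's inequality, $\sum_j\mathbb Eh_j^2\le B^2$ and $\|\omega_2\|\le B$. Together with Lemma B.4, this gives
$$\mathbb P_\mu(\hat S=S)\le\frac N{\binom qk}+\sqrt n\,e^{v^2/4-\ell}+\frac B{2\sigma}\sqrt{\frac{nk(k\Delta^2+2)}q}.\tag{6}$$

Take $\ell=(1-\gamma/2)L/2$. By (5), $N\le q^{(1-\gamma/2)^2k+o(1)}$, so the first term vanishes. The second is at most $Ce^{-\gamma L/4}$. The third vanishes because $n=q^{o(1)}$. An estimate of $\beta_2$ with sup-norm error below $\Delta/2$ determines $S$, which gives the second claim.

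If $\omega_2=0$, neither lemma uses independence among the $\xi_j$. For the many-change case in Remark 4, take $\ell=\frac12\log q$ and $\rho=k$. Then $v=1/\sigma$, $\lambda_0\sim\frac12\log\log q$, and
$$\log N\le\Big(\frac14+o(1)\Big)\frac{\log^2q}{\log\log q},\qquad \log\binom qk\sim\frac{\log^2q}{\log\log q}.$$
So (6) tends to zero when $n=o(q/\log q)$. ∎

**Proof of Proposition 3.1.** Repeat the proof of Lemma B.3, but for $j\in S$ draw $\tilde\xi_j$ from an independent copy $\tilde\mu_j$ of the random law $\mu_j$. The total variation bound is unchanged.

The laws that generate $\tilde\xi$ are now i.i.d. and independent of $(\mu_j)_{j\in S}$. After averaging over all the laws, $Q_S$ therefore does not depend on $S$. Under this common distribution an imputation procedure has average success probability at most $1/\binom qk$. Passing back to $P_S$ costs at most the last term of (6).

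If the laws are nonrandom, the source sample has a known distribution that does not depend on $S$. The same argument then covers all procedures. ∎

**Proof of Theorem 3.3(2).** Take $\ell=(1-\gamma/2)L/\sqrt2$. Then $\Phi(\ell,\lambda)=\alpha\log q$ with $\alpha=2k(1-\gamma/2)^2<2k$.

Discard the at most $2B^2\sqrt q$ features with $\omega_{2j}^2+\mathbb Eh_j^2>q^{-1/2}$. By Lemmas B.3 and B.4, it suffices to find disjoint $k$-sets $S,\tilde S$ of remaining features such that $V_S$ and $V_{\tilde S}$ lie in the same cell.

Fix $\vartheta\in(\alpha/(2k),1)$. Form at least $cq^{1-\vartheta}$ disjoint groups, each made of $2k$ blocks of $\lceil q^\vartheta\rceil$ features. Within a group, a *selection* takes one feature from each block. Its first $k$ features form $S$ and the others form $\tilde S$. There are $H\ge q^{2k\vartheta}$ selections. Let $Z$ count those for which the two cells agree.

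For one selection the two cells are i.i.d. By Cauchy–Schwarz and (5), they agree with probability
$$\pi\ge1/N\ge q^{-\alpha-o(1)}.$$

Given two distinct selections, the second contains a feature $j$ absent from the first. Its moment differences $\mathbb E_\mu V_S^r-\mathbb E_\mu V_{\tilde S}^r$ are triangular in $\mu_j$, with slopes $\pm(\Delta/\sigma)^r$. By Lemmas B.4(1) and B.2(2), its cells agree with probability at most $\bar\pi=q^{-\alpha+o(1)}$, conditionally on all other laws. Hence $\mathbb EZ^2\le H\pi(1+H\bar\pi)$, and
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{H\pi}{1+H\bar\pi}\ge q^{-o(1)}.$$
The groups are independent and number at least $cq^{1-\vartheta}$. So one of them succeeds with probability tending to one. ∎

### C.2 Support recovery

Let $J_\Delta=\{j:|\omega_{2j}|>\Delta/4\}$, so that $|J_\Delta|\le16B^2/\Delta^2=q^{o(1)}$. Suppose that $\ell\asymp L$ and $\eta\le e^{-\ell}$. Pairs $w,\tilde w\in\mathcal G$ with different supports are of two types.

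- **Type A: the supports differ at some $j\notin J_\Delta$.** One of $b_j,\tilde b_j$ equals $\omega_{2j}$, and $|b_j-\tilde b_j|\ge\Delta$. By (3) and Lemma B.2(2), the pair collides with probability at most $q^{o(1)}e^{-\Phi(\ell,\lambda)}$. A given point has at most $q^{k+o(1)}$ such partners.
- **Type B: the supports differ only within $J_\Delta$.** Some $j$ has $|b_j-\tilde b_j|\ge\Delta$. By (2) and Lemma B.2(2), the pair collides with probability at most $q^{o(1)}e^{-\Phi(\ell,\lambda)/2}$. A given point has only $q^{o(1)}$ such partners.

**Proof of Theorem 3.1.** Take $\ell=(1+\gamma/2)L/2$. Then $\eta\le e^{-\ell}$ for large $q$, and $\Phi(\ell,\lambda)\ge(1+\gamma)k\log q$. By a union bound, with probability $1-o(1)$ no partner of either type collides with $\bar w$. By Lemma B.1, $\hat w$ does collide with $\bar w$, so the supports agree.

For the error bound, consider $w$ with the same support as $\bar w$ and with $|d_j-\bar d_j|\ge n^{-1/2+\gamma/4}$ for some $j$. There are at most $Cn^{k+1}$ such points. By hypothesis $|\omega_{2j}+\bar d_j|\ge3\Delta/4$, and $\log(1/\Delta)\le\lambda=o(\log n)$. By (2), the slope at each fixed odd order has magnitude at least $n^{-1/2+\gamma/4-o(1)}$.

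Apply Lemma B.2(1) with $I=\{3,5,\dots,2t+1\}$, for a fixed integer $t>4(k+1)/\gamma$. Each such $w$ collides with $\bar w$ with probability at most $n^{-t\gamma/4+o(1)}$, so with probability $1-o(1)$ none does. Lemma B.1 then gives $\|\hat\beta-\beta\|^2\le Cn^{-1+\gamma/2}\le n^{-1+\gamma}$. ∎

**Proof of Theorem 3.3(1).** Take $\ell=(1+\gamma/2)L/\sqrt2$. Then $\eta\le e^{-\ell}$ and $\Phi(\ell,\lambda)\ge2(1+\gamma)k\log q$. In total there are at most $q^{2k+o(1)}$ pairs of type A and $q^{k+o(1)}$ pairs of type B. With probability $1-o(1)$ over $\mu$, none of them collides. For such $\mu$, Lemma B.1 gives recovery uniformly in $\delta_2$. ∎

### C.3 The minimax rate

**Proof of Theorem 3.4.** The hypotheses give $\log\log q=o(\zeta)$ and $\zeta=o(\log n)$.

*Lower bound.* Take $\Delta^2=2e^{-(1+\gamma)\zeta}$. Then $2L^2=(1+\gamma+o(1))\log^2n$, so Theorem 3.3(2) applies with a smaller slack. It gives two contrasts at distance $\sqrt{2k}\Delta$ whose data laws are $o(1)$ apart. Under one of them, any estimator has squared error at least $k\Delta^2/2\ge e^{-(1+\gamma)\zeta}$ with probability at least $1/2-o(1)$.

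*Upper bound.* Now set
$$\Delta^2=e^{-(1-\gamma/2)\zeta},\qquad \nu=\log(1/\Delta),\qquad \ell=\log(1/\eta),\qquad T=\lfloor\ell/\nu\rfloor .$$
Then $T\asymp\log q/\log n$, so $T\le R$ and $T^2\log T=o(\log q)$. For large $q$,
$$\Phi(\ell,\nu)\ge(2k+\gamma)\log q.\tag{7}$$
By Lemma B.1, it suffices to show that with probability $1-o(1)$ no pair of grid points with $\|d-\tilde d\|_\infty\ge\Delta$ collides. A direct union bound fails here. A coefficient may flip its sign, which only odd orders detect, while very small entries range over all features. We treat these two parts separately.

Let $J=\{j:\omega_{2j}^2+\mathbb Eh_j^2>n^{-2}\}$, so that $|J|\le2B^2n^2=q^{o(1)}$. For a pair, let $F$ consist of the indices in the union of the supports that lie in $J$ or in both supports. Call $(F,d_F,\tilde d_F)$ the *core* of the pair, where $d_F$ is $d$ with the entries outside $F$ set to zero. Define
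$$f=|F\setminus J|,\qquad \Delta_1=\max_{j\notin F}|d_j-\tilde d_j|,\qquad \nu_1=\log\frac1{\min(\Delta_1,\Delta)}\in[\nu,\infty],$$
with the convention $\Phi(\ell,\infty)=0$.

There are $q^{o(1)}$ possible values of $(f,\Delta_1)$, so we may fix one. There are then at most $q^{f+o(1)}$ cores and $q^{2k-f+o(1)}$ pairs. For $j\notin F$, at most one of $d_j,\tilde d_j$ is nonzero, and if one is then $j\notin J$.

*Entries outside the core.* We claim that
$$\mathbb P\big(\text{collision}\mid(\mu_j)_{j\in F}\big)\le q^{o(1)}e^{-\Phi(\ell,\nu_1)}.\tag{8}$$
If $\Delta_1<4/n$, then $\Phi(\ell,\nu_1)=O(\ell)=o(\log q)$ and there is nothing to prove. Otherwise, (3) gives slopes of magnitude at least $(\Delta_1/2)^r$ at an index outside $F$ attaining $\Delta_1$. Apply Lemma B.2(1) to the orders $3\le r\le\ell/\nu_1$ and use (1). The remaining factors total $e^{O(T^2\log T)}=q^{o(1)}$, which proves (8).

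If $\Delta_1\ge\Delta$, then (7), (8) and a union bound finish the argument. Assume from now on that $\Delta_1<\Delta$. Then some $j\in F$ has $|d_j-\tilde d_j|\ge\Delta$.

*The core.* Let $\kappa_r$ denote the $r$th cumulant. For $r\ge3$, independence gives
$$\kappa_r(W_w)=\kappa_r(u'b)=\kappa_r(g(x)'b)+\sum_ib_i^r\kappa_r(\xi_i).$$
The moment–cumulant formula has at most $r^r$ terms, with coefficients of magnitude at most $r^r$. Hence $|\kappa_r(\xi_i)|\le r^{2r}$. It also follows that if the $s$th moments of two $C$-sub-Gaussian variables differ by at most $a\,s^{s/2}$ for all $s\le r$, then their $r$th cumulants differ by at most $(Cr)^{3r}a$.

Replacing $d$ by $d_F$ changes $g(x)'b$ by at most $k/n\le\eta$ in $L^2$. It also changes at most $k$ of the numbers $b_i^r$, each by at most $2(2\Delta_1)^r$, because $|\omega_{2i}|\le1/n\le|d_i|\le\Delta_1$ at these indices. The same holds for $\tilde d$. Put
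$$X_r=\kappa_r\big(u'(\omega_2+d_F)\big)-\kappa_r\big(u'(\omega_2+\tilde d_F)\big).$$
By (4) and the preceding bounds, a collision implies the event
$$\mathcal E=\big\{|X_r|\le(Cr)^{3r}\max(e^{-\ell},e^{-r\nu_1})\ \text{ for }3\le r\le T\big\}.$$

This event is determined by the core, $\Delta_1$ and $(\mu_i)_{i\in F}$. The sequence $(X_r)$ is triangular in $\mu_j$. By (2), its slopes at odd orders have magnitude at least $(\Delta/2)^r$. For $r\le T$,
$$\min(\ell,r\nu_1)-r\nu=(\ell-r\nu)_+-(\ell-r\nu_1)_+ .$$
Lemma B.2(1) and (1) therefore give
$$\mathbb P(\mathcal E)\le q^{o(1)}e^{-A},\qquad A=\tfrac12\{\Phi(\ell,\nu)-\Phi(\ell,\nu_1)\}.$$

*The union bound.* If $A\ge(f+\gamma/2)\log q$, sum $\mathbb P(\mathcal E)$ over the at most $q^{f+o(1)}$ cores. The total is at most $q^{-\gamma/2+o(1)}$.

Otherwise, combine the bound on $\mathbb P(\mathcal E)$ with (8) and (7). Each pair collides with probability at most
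$$q^{o(1)}e^{-A-\Phi(\ell,\nu_1)}=q^{o(1)}e^{A-\Phi(\ell,\nu)}\le q^{f-2k-\gamma/2+o(1)}.$$
The sum over at most $q^{2k-f+o(1)}$ pairs is again at most $q^{-\gamma/2+o(1)}$.

So with probability $1-o(1)$ over $\mu$, no pair with $\|d-\tilde d\|_\infty\ge\Delta$ collides. For such $\mu$, Lemma B.1 gives
$$\|\hat\beta-\beta\|^2\le C\Delta^2+2\eta^2\le e^{-(1-\gamma)\zeta}$$
with $\mathbb P_\mu$-probability $1-o(1)$, uniformly over $\delta_2\in\mathcal D_0$. ∎
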